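# A Short Proof of the Average-Case Classification of Iterative Plurality Voting

Claude

*Autonomous unpublished manuscript*

## Abstract

Kavner and Xia classified the expected welfare loss of iterative plurality voting for three alternatives, when preferences are drawn independently from a fixed strictly positive distribution. Their argument uses more than two dozen lemmas. We give a self-contained proof from two short lemmas, one about the dynamics and one about binomial averages. The proof determines which rate applies to each such distribution, including the cases where contributions of opposite sign compete. For example, suppose that all three alternatives are equally likely to be ranked first and that a second choice is worth more than a third. Then iterative voting lowers expected welfare in large electorates exactly when the distribution has a Condorcet cycle.

## 1 Introduction

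A plurality election gives the supporters of a hopeless alternative a reason to desert it. Suppose that a club is choosing a meeting day, that Monday and Tuesday are level, and that Friday is far behind. If Monday wins ties, a member who likes Friday best and Monday least will move to Tuesday. Another Friday supporter may then restore Monday, and so on. Each move helps the member who makes it, but the club as a whole may gain or lose.

Iterative voting (IV), introduced by Meir et al. [8], models this process. Brânzei et al. [1] measured its cost by comparing the welfare of the truthful winner with that of the worst reachable equilibrium winner. The expectation of this difference over random preferences is the *expected additive dynamic price of anarchy* (EADPoA). Kavner and Xia studied it first for uniformly random preferences [6], and then for all strictly positive distributions over the rankings of three alternatives [7].

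### 1.1 Our Contribution

We give a short proof of the main theorem of [7].

**Theorem (Kavner and Xia, informal).** *With three alternatives and $n$ agents drawn i.i.d. from a strictly positive distribution, the EADPoA of iterative plurality along each parity of $n$ is $\pm\Theta(\sqrt n)$, is $\pm\Theta(1)$, or tends to zero at least as fast as $n^{-1/2}$.*

The proof in [7] estimates a separate multinomial sum for each kind of tie, treating two-way ties by the parity of $n$ and three-way ties by $n$ modulo 3. It relies on a local limit theorem, estimates for squared binomial probabilities, the Wallis product, and Xia's theorem on the likelihood of ties [10]. Three observations replace this work.

1. Once we know which pair is tied, the score of the third alternative determines all the scores. The expected loss is then an average of smooth functions of one binomial variable, and Taylor's formula evaluates it.
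2. When all three alternatives are equally popular, the three terms of order $\sqrt n$ should be added before they are examined. Their sum is a negative multiple of a sum of nonnegative products.
3. That sum vanishes only for the uniform distribution and for Condorcet cycles. For cycles, the ratio of neighboring multinomial coefficients gives the sign of what remains.

The only outside tools are Stirling's formula, Hoeffding's inequality and the ordinary central limit theorem for the binomial distribution.

Theorem 1 below is more explicit than the statement it proves. It gives the rate of the total loss, whereas the calculation in [7] leaves some sums of the form $\Theta(1)-\Theta(1)$ undetermined. It confirms the list of rates in [7] but corrects some entries of the accompanying tables, as Appendix A explains.

Section 2 defines the model, Section 3 contains the whole proof, and Section 4 concludes.

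### 1.2 Related Work

Meir et al. [8] and Reyhani and Wilson [9] established the convergence of iterative plurality, and Brânzei et al. [1] analyzed its worst-case welfare.

The closest works are the two papers of Kavner and Xia, and we reuse several of their ideas. From [6] come the partition by potential winners, the conditioning on first choices, and the fact that a two-way tie is settled by a head-to-head contest. From [7] comes the observation that the first move in a three-way tie selects the contest. Lemma 1 reproves these facts about the dynamics.

The probabilistic devices are classical. Lemma 2 combines the delta method with the usual parity filter. We also use de Moivre's formula for the mean absolute deviation of a binomial variable, whose history is told by Diaconis and Zabell [3]. Caizergues et al. [2] obtain parity-dependent expansions for a different quantity, the probability of a Condorcet winner, by analytic combinatorics.

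## 2 Preliminaries

**Basic setting.** There are $n$ agents and three alternatives $1,2,3$. A profile $P$ gives each agent a strict ranking. We write $ijk$ for the ranking $i\succ j\succ k$ and $N_{ijk}$ for the number of agents who hold it. Each agent votes for one alternative. The alternative with the most votes wins, and ties go to the smallest index. Under truthful voting, $s_c$ is the score of $c$ and $w$ is the winner.

**Rank-based additive utility.** Fix $u_1\ge u_2\ge u_3\ge0$. An agent receives utility $u_r$ from the alternative she ranks in position $r$. The social welfare $\mathrm{SW}(c)$ is the total utility from $c$.

**Iterative plurality voting.** Voting starts truthfully. At each step, one agent makes a *direct best response*. She moves her vote to an alternative that thereby wins, that she prefers to the current winner, and that is the best outcome she can bring about. The process stops when no such step exists. Let $\mathrm{EW}$ be the set of final winners over all orders of play.

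A *challenger* is an alternative $d\ne w$ that would win if one vote were added to its truthful score. That is, either $d<w$ and $s_d=s_w-1$, or $d>w$ and $s_d=s_w$. The *potential winners* are $w$ and its challengers. We call $P$ a *two-way* or *three-way tie* if it has two or three potential winners.

### 2.1 Dynamic Price of Anarchy

**Definition 1** ([1, 6]). The *adversarial loss* of a profile is
$$D^+(P)=\mathrm{SW}(w)-\min_{d\in \mathrm{EW}}\mathrm{SW}(d).$$
When the $n$ rankings are drawn independently from a distribution $\pi$, the EADPoA is $E_n=\mathbb E[D^+(P)]$.

We assume that $\pi$ is *strictly positive*, meaning that $\pi_{ijk}>0$ for all six rankings.

## 3 Characterization of Average-Case Iterative Voting

Whenever an alternative $c$ is named, $a$ and $b$ denote the other two in cyclic order, so that $cab$ is one of $123$, $231$, $312$. Thus $s_c=N_{cab}+N_{cba}$. Define
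$$X_c=N_{cab}-N_{cba},\qquad Z_c=2X_c-X_a-X_b.$$
The means of $s_c/n$, $X_c/n$ and $Z_c/n$ are
$$\lambda_c=\pi_{cab}+\pi_{cba},\qquad x_c=\pi_{cab}-\pi_{cba},\qquad z_c=2x_c-x_a-x_b.$$
Put $\theta_c=\operatorname{sgn}x_c\in\{-1,0,1\}$ and $\gamma=(u_2-u_3)/2$. Checking the contribution of each of the six rankings gives
$$\mathrm{SW}(a)-\mathrm{SW}(b)=(u_1-u_2+\gamma)(s_a-s_b)+\gamma Z_c. \tag{1}$$

Call $i$ a *leader* if it maximizes $\lambda_i$. When $a$ and $b$ are leaders, $x_c$ is the expected majority margin of $a$ over $b$ and $\gamma z_c$ is its expected welfare advantage, both per agent.

**Remark (notation).** Implied constants may depend on $\pi$ and $u$. The symbol $O(\cdot)$ bounds an absolute value, and $\Theta(\cdot)$ denotes an eventually positive quantity of that exact order. A quantity is *negligible* if it is $O(e^{-\delta n})$ for some $\delta>0$. We write $\kappa=0.797\ldots$ for the mean absolute value of a standard normal variable. By Stirling's formula,
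$$h(j):=2^{-j}\binom{j}{\lfloor j/2\rfloor}=\frac{\kappa}{\sqrt j}\bigl(1+O(1/j)\bigr). \tag{2}$$

**Theorem 1.** *Let $\pi$ be a strictly positive distribution over the rankings of three alternatives.*

*(i) If $u_1=u_2=u_3$, then $E_n=0$.*

*(ii) Suppose $u_1>u_2=u_3$. If there are leaders $i<j$ with $\pi_{cij}\ge\pi_{cji}$, where $c$ is the third alternative, then $E_n=\Theta(n^{-1/2})$. Otherwise $E_n$ is negligible.*

*(iii) If $u_1\ge u_2>u_3$, then $E_n$ is given by the following table.*

| Row | Leaders | Condition | $E_n$ |
|---|---|---|---|
| 1 | one | none | negligible |
| 2 | $a,b$ only | $x_c\neq0$ | $-\dfrac{\gamma\kappa\,\theta_cz_c}{2\sqrt{1-\lambda_c}}\sqrt n+O(n^{-1/2})$ |
| 3 | $a,b$ only | $x_c=0$ | $\gamma\kappa^2\,\dfrac{(-1)^{n+c}z_c-4\lambda_c}{4\sqrt{\lambda_c(1-\lambda_c)}}+O(n^{-1/2})$ |
| 4 | three | $\theta_1,\theta_2,\theta_3$ not all equal | $-\Theta(\sqrt n)$ |
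| 5 | three | $\theta_1=\theta_2=\theta_3=0$ (uniform $\pi$) | $-\Theta(1)$ |
| 6 | three | $\theta_1=\theta_2=\theta_3\ne0$ (Condorcet cycle) | $\Theta(1)$ |

This contains Theorem 1 of [7]. That theorem asserts (i). In case (ii) it asserts that $E_n$ is $O(n^{-1/2})$, $O(n^{-1})$ or negligible. In case (iii) it asserts that, along each parity of $n$, $E_n$ is $\pm\Theta(\sqrt n)$, $\pm\Theta(1)$, $O(n^{-1/2})$ or negligible. The last claim follows from the table because the coefficients in rows 2 and 3 are constant along each parity.

### Proof of Theorem 1

Part (i) holds because all alternatives have the same welfare.

For the rest we use Hoeffding's inequality [5]: a sum of $j$ independent variables in $[-1,1]$ differs from its mean by $\delta j$ or more with probability at most $2e^{-\delta^2j/2}$. All losses are $O(n)$, so we may discard events of negligible probability. In particular, the probability that some ranking is absent from $P$ is negligible. So is the probability that a non-leader is a potential winner, since potential winners are within one vote of the top score.

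**Step 1: Solve the dynamics.** Let $d$ be a challenger and let $c$ be the alternative other than $d$ and $w$. We say that the *run-off* between $d$ and $w$ is won by $d$ if $N_{cdw}>N_{cwd}$, and by $w$ otherwise.

**Lemma 1.** *If there is no challenger, then $\mathrm{EW}=\{w\}$. Otherwise, provided every ranking occurs in $P$, $\mathrm{EW}$ consists of the winners of the run-offs between $w$ and its challengers.*

*Proof.* At the truthful profile, no supporter of $w$ wants a change. Any other agent can change the outcome only by moving to a challenger $d$ from the third alternative $c$. She gains exactly when her ranking is $cdw$. These are the possible first steps, and if every ranking occurs there is one for each challenger.

Suppose that all steps so far have moved supporters of $c$ to their second choices, and that the last step replaced the winner $y$ by $y'$. Before that step, $y$ beat both other alternatives. Hence one more vote makes $y$ win again. With one more vote, $c$ would still lose to the current scores of both $y$ and $y'$, and only one of them can supply that vote. So only $y$ can become the new winner.

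Those voting for $y$ cannot bring this about, and those voting for $y'$ prefer $y'$ to $y$. The agents who can move are therefore exactly those with ranking $cyy'$ who have not yet moved.

By induction, the groups $cdw$ and $cwd$ move alternately, starting with $cdw$, until the group whose turn it is has no member left. Thus $d$ is the final winner exactly when $N_{cdw}>N_{cwd}$. ∎

For $c\ne w$, put $\varepsilon_c=1$ if $w=a$ and $\varepsilon_c=-1$ if $w=b$, and define
$$L_c=\varepsilon_cZ_c\,\mathbf 1\{\varepsilon_cX_c<0\}.$$
In a run-off between $a$ and $b$, the truthful winner loses exactly when $\varepsilon_cX_c<0$. By (1), the welfare loss from this run-off is $\gamma L_c+O(1)$.

**Step 2: Parametrize the ties.** For an integer $0\le k<n/3$, let $T_{c,k}$ be the event that $s_c=k$ and the other $n-k$ votes are split evenly between $a$ and $b$, with any odd vote going to the larger index. Let $T_c=\bigcup_kT_{c,k}$.

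On $T_c$, one of $a,b$ wins and the other is a challenger. Conversely, suppose that the potential winners are exactly $a$ and $b$. Then their votes are split in this way. Also $s_c\le s_w-1\le\min(s_a,s_b)$, so $s_c<n/3$. Hence, outside the event $H$ of a three-way tie, $T_c$ is exactly the event of a two-way tie between $a$ and $b$.

On $T_{c,k}$, the smaller of the indices $a,b$ wins exactly when $n-k$ is even. This index is $a$ unless $c=2$, so
$$\varepsilon_c=(-1)^{n+k+c+1}\quad\text{on }T_{c,k}. \tag{3}$$

If $a$ and $b$ are leaders, an agent who does not support $c$ supports each of them with probability $1/2$. Therefore
$$\Pr(T_{c,k})=\Pr(s_c=k)\,h(n-k), \tag{4}$$
and $\Pr(T_c)=O(n^{-1/2})$. If they are not both leaders, $\Pr(T_c)$ is negligible.

Similarly, $\Pr(H)$ is negligible unless there are three leaders. In that case Stirling's formula gives probability $\Theta(1/n)$ to each score vector within bounded distance of $(n/3,n/3,n/3)$, so $\Pr(H)=O(1/n)$. In all cases, a tie has probability $O(n^{-1/2})$.

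Lemma 1 now yields
$$E_n=\gamma\,(F_1+F_2+F_3+C)+O(n^{-1/2}), \tag{5}$$
where
$$F_c=\mathbb E[L_c\mathbf 1_{T_c}],\qquad C=\mathbb E\Big[\Big(\max_{c\ne w}L_c-\sum_{c\ne w}L_c\mathbf 1_{T_c}\Big)\mathbf 1_H\Big].$$
The correction $C$ is $O(1)$, and it is negligible unless there are three leaders. With one leader, every tie has negligible probability, which proves **row 1**.

**Step 3: Average over the third score.** By (3) and (4), the sums we need have the following form.

**Lemma 2.** *Let $K\sim\mathrm{Bin}(n,p)$ with $0<p\le1/3$, and let $g$ be twice continuously differentiable on $[p/2,1/3]$. For each $r\in\{0,1\}$,*
$$\sum_{\substack{pn/2\le k<n/3\\ k\equiv r\ (\mathrm{mod}\ 2)}}\Pr(K=k)\,g(k/n)=\begin{cases}\frac12g(p)+O(1/n),&p<1/3,\\[2pt] \frac14g(p)+o(1),&p=1/3.\end{cases}$$

*Proof.* Since $\mathbb E(K/n-p)^2=O(1/n)$, Taylor's formula lets us replace $g(t)$ by $g(p)+g'(p)(t-p)$ at a cost of $O(1/n)$.

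If $p<1/3$, extending the range to $0\le k\le n$ changes the sum negligibly. The indicator of the parity condition is $\frac12(1+(-1)^{K-r})$. Its constant part contributes $g(p)/2$. Its alternating part contributes a negligible amount, because
$$\mathbb E[(-1)^K]=(1-2p)^n,\qquad \mathbb E[K(-1)^K]=-np(1-2p)^{n-1}.$$

If $p=1/3$, the linear term contributes $O(\mathbb E|K/n-p|)=o(1)$. The two parity classes have total probability $\frac12+o(1)$ by the central limit theorem [4]. Since $\Pr(K=k)$ increases for $k<n/3$, their probabilities differ by at most the largest term, which is $o(1)$. ∎

We can now prove **part (ii)**. When $u_2=u_3$, Lemma 1 and (1) show that the loss is $u_1-u_2$ if some challenger $i$ wins its run-off against a truthful winner $j>i$, and is zero otherwise. This event requires $N_{cij}>N_{cji}$. Its probability is thus negligible unless $i,j$ are leaders and $\pi_{cij}\ge\pi_{cji}$.

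If such a pair exists, consider the events $T_{c,k}$ with $k\ge1$ and $n-k$ odd, on which $w=j$. By (2), (4) and Lemma 2, they have total probability $\Theta(n^{-1/2})$. On each of them, $N_{cij}>N_{cji}$ has conditional probability at least $(1-h(k))/2\ge1/4$. This gives the lower bound, and the probability of a tie gives the upper bound.

From here on, $\gamma>0$.

**Step 4: Evaluate the two-way ties.** Let $a,b$ be leaders, and put $p=\lambda_c\le1/3$ and $t=k/n$. By (4), up to a negligible error,
$$F_c=\sum_{pn/2\le k<n/3}\Pr(s_c=k)\,G_k,\qquad G_k=h(n-k)\,\mathbb E[L_c\mid T_{c,k}].$$
The estimates below are uniform over this range of $k$.

Given the scores, $X_1,X_2,X_3$ are independent, and $X_i$ is a sum of $s_i$ independent signs of mean $x_i/\lambda_i$. Hence
$$\mathbb E[Z_c\mid T_{c,k}]=n\zeta(t)+O(1),\qquad \zeta(t)=2x_c\frac tp-(x_a+x_b)\frac{1-t}{1-p}.$$
Note that $\zeta(p)=z_c$.

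If $x_c\ne0$, then $X_c$ has sign $\theta_c$ except with negligible conditional probability. By (2),
$$G_k=-\theta_c\,\mathbf 1\{\varepsilon_c=-\theta_c\}\,\frac{\kappa\sqrt n\,\zeta(t)}{\sqrt{1-t}}+O(n^{-1/2}). \tag{6}$$
By (3), the indicator selects one parity of $k$.

If $x_c=0$, then $X_c$ is a sum of $k$ fair signs. It is symmetric and vanishes with probability $h(k)\mathbf 1\{k\text{ even}\}$. Its mean absolute value is $k\,h(k-1)$. This is de Moivre's formula, obtained by summing $(2j-k)\binom kj=k\big[\binom{k-1}{j-1}-\binom{k-1}{j}\big]$ over $j>k/2$. Treating the parts $2X_c$ and $-X_a-X_b$ of $Z_c$ separately gives
$$\mathbb E[L_c\mid T_{c,k}]=-k\,h(k-1)+\frac{\varepsilon_c}2\big(n\zeta(t)+O(1)\big)\big(1-h(k)\mathbf 1\{k\text{ even}\}\big).$$
By (2) and (3),
$$G_k=\frac{\varepsilon_c\kappa\sqrt n\,\zeta(t)}{2\sqrt{1-t}}-\kappa^2\sqrt{\frac t{1-t}}+\mathbf 1\{k\text{ even}\}\frac{(-1)^{n+c}\kappa^2\zeta(t)}{2\sqrt{t(1-t)}}+O(n^{-1/2}). \tag{7}$$

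Suppose that $a,b$ are the only leaders. Then $p<1/3$, and (5) reads $E_n=\gamma F_c+O(n^{-1/2})$. Applying Lemma 2 to (6) gives **row 2**.

In (7), the first term has opposite signs on the two parities, so by Lemma 2 it contributes $O(n^{-1/2})$. The other two terms contribute
$$-\kappa^2\sqrt{\frac p{1-p}}+\frac{(-1)^{n+c}\kappa^2z_c}{4\sqrt{p(1-p)}}+O(1/n).$$
This gives **row 3**.

**Step 5: Add the three pairs.** Suppose from now on that there are three leaders. Lemma 2 with $p=1/3$, applied to (6) or (7), gives
$$F_c=-\frac\kappa4\sqrt{\frac{3n}2}\;\theta_cz_c+o(\sqrt n)$$
for every $c$, including when $\theta_c=0$. Since $z_c=(x_c-x_a)+(x_c-x_b)$,
$$\sum_c\theta_cz_c=\sum_{i<j}(\theta_i-\theta_j)(x_i-x_j).$$
Each product on the right is nonnegative, and it is positive if $\theta_i\ne\theta_j$. As $C=O(1)$, equation (5) gives **row 4**.

If all $\theta_c$ vanish, then $\zeta$ is identically zero. By (7) and Lemma 2, each $F_c$ tends to $-\kappa^2/(2\sqrt2)$. Given the scores, each $|X_i|$ has mean at most $\sqrt n$, so $C=O(\sqrt n)\Pr(H)=o(1)$. Thus $E_n\to-3\gamma\kappa^2/(2\sqrt2)$, which gives **row 5**.

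**Step 6: Condorcet cycles.** It remains to treat $\theta_1=\theta_2=\theta_3=\theta\neq0$. Outside a negligible event, every $X_c$ has sign $\theta$, and so
$$L_c=-\theta Z_c\mathbf 1\{\varepsilon_c=-\theta\}.$$

The two alternatives $c\ne w$ have opposite values of $\varepsilon_c$, so one of their two values $L_c$ is zero. The sum in the definition of $C$ is then equal to one of these two values and cannot exceed their maximum. Thus $C$ is bounded, and nonnegative up to a negligible error. By (5), it suffices to show that $F_1+F_2+F_3=\Theta(1)$.

Define
$$q_k=\frac{3^{-n}\,n!}{k!\,\lfloor\frac{n-k}2\rfloor!\,\lceil\frac{n-k}2\rceil!},\qquad v_k=kq_k,\qquad V(k)=v_k+v_{k-2}+v_{k-4}+\cdots,$$
where the last sum runs over nonnegative indices. For $k<n/3$ we have $q_k=\Pr(T_{c,k})$ for every $c$, and cancelling factorials gives
$$v_{k+1}=\Big\lceil\frac{n-k}2\Big\rceil q_k\ \ge\ v_k. \tag{8}$$
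Let $M=\lceil n/3\rceil$. Comparing the sums term by term, we get
$$V(M-2)\le V(M-1)\le V(M)=V(M-2)+v_M. \tag{9}$$
Also $v_M=\Theta(1)$, because $q_M=\Theta(1/n)$ as in Step 2.

Let $I_c$ be the set of $k<n/3$ for which $\varepsilon_c=-\theta$ on $T_{c,k}$. By (3), it consists of all such $k$ of one parity, so its largest element $k_c$ is $M-2$ or $M-1$. Again by (3), $k_1\ne k_2$.

Given the scores, $\theta X_i$ has mean $3|x_i|s_i$. On $T_{c,k}$, both $s_a$ and $s_b$ are within one of $\lceil(n-k)/2\rceil$. Using (8) and $\Pr(T_c)=O(n^{-1/2})$, we obtain
$$\begin{aligned}F_c&=3\sum_{k\in I_c}\Big((|x_a|+|x_b|)\,v_{k+1}-2|x_c|\,v_k\Big)+O(n^{-1/2})\\&=3(|x_a|+|x_b|)\,V(k_c+1)-6|x_c|\,V(k_c)+O(n^{-1/2}).\end{aligned}$$
Collecting the coefficient of each $|x_i|$ gives
$$F_1+F_2+F_3=3\sum_i\sum_{j\ne i}|x_i|\,\big(V(k_j+1)-V(k_i)\big)+O(n^{-1/2}).$$

Since $M-2\le k_i\le M-1\le k_j+1\le M$, each of the six differences lies in $[0,v_M]$ by (9). Since $k_1\neq k_2$, some pair has $k_i=M-2$ and $k_j=M-1$, and its difference equals $v_M$. Every $|x_i|$ is positive, so the sum is $\Theta(1)$. This gives **row 6** and completes the proof of Theorem 1. ∎

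## 4 Discussion and Future Directions

The proof shows where the rates come from when $u_2>u_3$. A tie between two leaders has probability of order $n^{-1/2}$. If the distribution gives one of them a majority over the other, IV almost always elects that one, and a welfare gap of order $n$ produces a gain or loss of order $\sqrt n$.

If neither has a majority, the two directions of change cancel to first order, and two effects of constant order remain. The run-off follows the realized preferences of the third alternative's supporters, which raises welfare. A drawn run-off keeps the truthful winner. A draw requires $s_c$ to be even, so the parity of $n$ decides which leader it favors. This explains the parity dependence that [7] singles out for further study.

Our analysis covers only three alternatives. With more, a tied pair no longer confines the scores to a one-parameter family, and the first move need not determine the final contest. It would be interesting to know whether majority cycles still govern the sign of the loss when all alternatives are leaders.

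## Appendix A: Comparison with the Earlier Tables

This appendix is not used in the proof. Assume $u_2>u_3$. When $1$ and $2$ are the only leaders,
$$z_3=2(\pi_{132}+\pi_{312}-\pi_{231}-\pi_{321}).$$
For even $n$, the constant in row 3 is then positive exactly when $4\pi_{123}+\pi_{231}+3\pi_{132}>2$. This agrees with Table 1 of [7]. We note three places where our calculation differs from theirs. None of them changes the statement of their main theorem.

1. **Odd $n$.** Their table gives $-\Theta(1)$ whenever $\pi_{312}=\pi_{321}$ and $n$ is odd. Take $\pi_{132}=\pi_{213}=0.44$, $\pi_{123}=\pi_{231}=0.01$ and $\pi_{312}=\pi_{321}=0.05$. Then $z_3=0.86>0.4=4\lambda_3$, so row 3 gives $+\Theta(1)$ for odd $n$.

2. **The sign at order $\sqrt n$.** Their table compares $\pi_{123}+2\pi_{312}$ with $\pi_{231}+2\pi_{321}$, whereas the sign in row 2 is that of $-\theta_3z_3$. Take $\pi_{321}=0.15$, $\pi_{312}=0.05$, and all other probabilities equal to $0.2$. Alternative $2$ then has both the majority over $1$ and the higher expected welfare. Row 2 gives $-\Theta(\sqrt n)$, while their table gives $+\Theta(\sqrt n)$.

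3. **Three-way ties.** If the truthful winner wins one run-off and loses the other, it belongs to $\mathrm{EW}$ by Lemma 1. The adversarial loss is then the positive part of the welfare difference, while the calculation in [7] uses the difference itself. Step 6 uses this maximum with zero to bound $C$ from below.
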